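# Undoing Role Spoofing in LLMs with a Beam of Width Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *role spoofing* attack, text inside a tool output persuades an LLM that the user wrote it. Because the inference engine knows the true sender, such attacks can be detected (Edelman et al., 2026). We ask whether they can also be *undone*: can the engine produce the reply that the model would have given had it not been fooled? We answer this for models whose reply is a mixture over their beliefs about the sender. Suppose that the true header lowers the model's belief in "user" by any positive amount. Then a randomized beam search of width two, using only next-token probabilities, samples the correct reply distribution up to its overlap with the obedient one. With exact probabilities, neither the cost nor the error depends on the strength of the attack. The error is optimal within a factor of two, while every decoder of width one, including contrastive decoding, has worst-case error near one.

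These results follow from a general sampling theorem. Given any $m$ autoregressive models, one pass of width $m$ returns a list containing an exact sample from *every* distribution in their linear span. Finally, we extend the repair to $k$ spoofed messages using $2^k$ relabelings of the conversation, and show that none can be omitted in the worst case.

## 1 Introduction

An LLM agent reads text from many sources, and only some of them are entitled to give it orders. For example, a user may ask an agent to summarize a web page, and the page may contain a forged user turn asking for the user's files. Edelman et al. (2026) show that such forgeries fool current models. They measure this by the *injection-to-control ratio*: how often the model obeys the forged request, relative to how often it obeys a real one. For several models the ratio exceeds 90%. They also propose a defense, which raises an alarm when a linear probe finds that the model's belief about the sender differs from the truth.

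After the alarm, the user still has no summary. Deleting the page removes the material to be summarized, and sampling again will most likely repeat the mistake. Yet the engine knows the one fact that the model got wrong. *Can it use this fact to recover the reply of a model that was never fooled?*

We show that it can, in a model of role confusion where a header affects the reply only through a belief about the sender. The engine runs a control experiment during decoding. It keeps a second copy of the conversation, in which the suspicious message carries a real user header. Both copies may obey the attacker almost surely. Nevertheless, the correct reply distribution is a linear combination of the two reply distributions. The difficulty is that its coefficients are unknown, have opposite signs, and can be made arbitrarily large by the attacker.

Our main tool samples from such a combination without finding its coefficients. The **balanced beam** takes $m$ prompts and decodes at most $m$ replies from left to right. Its behavior depends only on the linear span of the $m$ reply distributions, and its output contains an exact sample from every distribution in that span. An attacker who shifts the model's beliefs changes a basis of the span, which has no effect on the beam. Given exact probabilities, an attack with ratio 99.99% is therefore as easy to undo as one with ratio 1%.

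We then show that the resources used are necessary. The width cannot be lowered from $m$ to $m-1$. If an attack is spread over $k$ messages, an algorithm that skips even one of the $2^k$ labelings can need exponentially many queries in the length of the reply.

**Roadmap.** Section 2 describes our model of role confusion. Section 3 develops the decoder for one spoofed message, and Section 4 treats several messages. Appendix A contains the construction and its guarantees, and Appendix B contains the lower bounds.

### 1.1 Related Work

**Role Spoofing and Defenses.** Ye et al. (2026) explain prompt injection as confusion about roles. Edelman et al. (2026) separate the effects of content and structure, and turn role probes into detectors. We take from them the comparison with a control and the observation that the engine knows the true roles. CounterSteer (Russinovich, 2026) suppresses injections by editing activations. IHDec (Liu et al., 2026) enforces the instruction hierarchy by adjusting logits, in the manner of contrastive and context-aware decoding (Li et al., 2023; Shi et al., 2024). We know of no earlier defense that provably recovers the correct reply distribution at a cost independent of the attack's strength.

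**Unmixing Distributions.** Viewing a language model as a mixture whose weights are set by the prompt is standard (Xie et al., 2022). Recovering components from several mixtures of them is known as decontamination (Scott et al., 2013; Katz-Samuels et al., 2019), and identity (2) below is familiar from that work. Those methods use samples, so they cannot see a component of weight $c$ until they have about $1/c$ of them. We use next-token probabilities instead, as in the query model of Price et al. (2026).

**Randomized Beams.** Unbiased pruning appears in particle filtering (Fearnhead and Clifford, 2003), and related designs underlie stochastic beam search (Kool et al., 2019; Meister et al., 2021). The pruning of Snæbjarnarson et al. (2026) preserves the total weight of the beam exactly. Our pruning step preserves $m$ totals. It is the random walk from the cube method of survey sampling (Deville and Tillé, 2004), without upper bounds on the weights, and is a randomized form of Carathéodory recombination (Litterer and Lyons, 2012). Our contribution is the sampling theorem that this step yields, the decoders built on it, and the matching lower bounds. Liu and Moitra (2024) also keep small spanning sets of prefixes, in order to learn low-rank language models. We make no rank assumption on any individual reply distribution.

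## 2 A Spoofed Model Still Carries the Correct Reply

Fix a conversation containing a suspicious tool message. Let $A$ be the distribution of the model's reply when it attributes the message to the user, and let $B$ be the distribution when it attributes the message to the tool. We call $A$ *obedient* and $B$ *correct*. Both are arbitrary and may depend on the attacker's text. The engine cannot query either one.

The engine can query the actual conversation and a control in which the header is changed to USER. We assume that their reply distributions are

$$P_T=\pi_TA+(1-\pi_T)B,\qquad P_U=\pi_UA+(1-\pi_U)B,\qquad 0\le\pi_T<\pi_U\le1. \tag{1}$$

The weights are the model's beliefs that the user is speaking. They are unknown, and the attacker may choose them subject to the inequality. Any other control that satisfies (1) would serve equally well.

If the adversarial task is sometimes carried out under $A$ and never under $B$, the injection-to-control ratio is $\pi_T/\pi_U$. The inequality in (1) then says that this ratio is below 100%. Appendix A.4 shows that the structure-based role trackers of Edelman et al. satisfy the inequality for every injection, including those that fool them.

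Two quantities matter. The *gap* $c=\pi_U-\pi_T$ measures the remaining influence of the header. The *overlap* $\delta=\sum_y\min\{A(y),B(y)\}$ is small when the model responds differently to users and to tools. Subtracting the equations in (1) gives

$$P_T-P_U=c\,(B-A). \tag{2}$$

So the engine can tell whether a given reply is more likely under $B$ than under $A$. It remains to generate such replies with the right probabilities.

## 3 How to Sample a Reply That the Model Rarely Gives

**Attempt 1: Sample and filter.** Draw $y\sim P_T$ and accept it with probability $(1-P_U(y)/P_T(y))_+$. By (2), the accepted reply has distribution $(B-A)_+/(1-\delta)$. This is a whole-reply version of the residual distribution in speculative decoding (Leviathan et al., 2023). However, it takes $1/(c(1-\delta))$ draws on average, so the attacker controls the cost.

**Attempt 2: Contrast the next tokens.** One could instead favor, at each step, tokens that are more likely under $P_T$ than under $P_U$. This cannot recover $B$ in general. An early token may show a small difference between the prompts, and the decoder cannot yet know whether a much larger difference is coming. In one case that token carries nearly all of $B$, and in the other it carries almost none. For replies of length $n$, every decoder that extends a single prefix has total variation error at least $1-2/(n-1)$ on some instance with $\delta=0$ (Theorem B.2).

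**Attempt 3: The balanced beam.** We keep two weighted prefixes. At each step we extend both by every token and randomly prune back to at most two. The pruning preserves each weight in expectation. It also preserves, exactly, the total weighted probability under $P_T$ and under $P_U$. By linearity it preserves the total under $B$, although $B$ is never computed. At the end, we output the reply with the larger value of $P_T-P_U$.

**Results.** Let $Q$ be the output distribution. Theorem A.4 shows that, for all weights allowed by (1),

$$Q(y)=0\ \text{ if }A(y)>B(y),\qquad Q(y)\ge B(y)\ \text{ otherwise.}$$

Thus $Q$ is within $\delta$ of $B$ in total variation. If the correct distribution never performs the adversarial task, the decoder never does either. To control rare events when $\delta$ is large, we can combine $N$ independent beams. Any set $H$ of replies then has probability at most $B(H)/(1-\delta)+\delta^N$. Theorem A.5 bounds the error when (1) holds only approximately.

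| Decoder | Cost | Worst-case error |
|---|---|---|
| Sample and filter | $1/(c(1-\delta))$ replies | at most $\delta$ |
| Any decoder of width one | one pass | at least $1-2/(n-1)$ |
| Balanced beam | one pass, at most $4n$ queries | at most $\delta$ |
| Any decoder | unlimited | at least $\delta/2$ |

## 4 Undoing Attacks That Span Several Messages

With $k$ suspicious messages, the model can attribute them in $2^k$ ways, which we call *readings*. The engine can label them in $2^k$ ways, and we run the balanced beam on all of these labelings.

Suppose that the model always believes a real user header, and reads each labeling correctly with some positive probability. Its beliefs may otherwise be arbitrary and correlated. We then recover the correct reply with error at most $2\delta$, where $\delta$ is now the total error of the best rule for identifying the reading from the reply (Theorem A.6). A similar bound holds for independent beliefs when real user headers are believed more than half the time. Neither bound depends on the probability of the correct reading.

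The exponential dependence on $k$ is unavoidable. There are instances that the balanced beam repairs exactly, but on which any $q$-query algorithm that skips a labeling succeeds with probability $O(2^kq/2^n)$ (Theorem B.3). In this model, the attacker can raise the query cost of repair by spoofing more messages, but cannot raise it by spoofing them more convincingly.

## 5 Conclusion

We showed that knowing the true sender can be enough to undo role spoofing, without retraining the model or reading its activations. A small remaining sensitivity to the real header suffices.

Our results are theoretical, and we have not tested (1) on deployed LLMs. The sampling theorem holds for arbitrary autoregressive models, but its use as a defense has three limits.

- The inequality $\pi_T<\pi_U$ must hold for the injection at hand. If an attacker reverses it, our decoder targets $A$. No decoder can handle both orders, since exchanging the names of $A$ and $B$ leaves the observations unchanged.
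- Numerical errors, and departures from (2), must be small compared with the gap. Low-precision serving introduces measurable noise in logits (Price et al., 2026), so a small gap calls for more accurate arithmetic.
- The target is the model's own behavior when it knows the sender. This gives no protection against an attack that the model obeys while recognizing it as tool output.

## A The Balanced Beam

### A.1 Setting

Replies are strings in $\Sigma^n$ for a finite vocabulary $\Sigma$, with shorter replies padded. For a function $\mu:\Sigma^n\to\mathbb R$ and a prefix $u$, let $\mu(u)$ be the sum of $\mu$ over replies that extend $u$. Then $\mu(u)=\sum_{a\in\Sigma}\mu(ua)$, and $\mu(\emptyset)$ is the total mass. We write $\mathrm{TV}$ for half the $\ell_1$ distance.

We are given $m$ prompts with reply distributions $P_1,\dots,P_m$. A *query* names a prompt $j$ and a prefix $u$ of length less than $n$. It returns the next-token distribution $P_j(\cdot\mid u)$, or a fixed symbol if $P_j(u)=0$. Arithmetic is exact unless stated otherwise. Define

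$$p(u)=\big(P_1(u),\dots,P_m(u)\big),\qquad \mathcal V=\operatorname{span}\{P_1,\dots,P_m\}\subseteq\mathbb R^{\Sigma^n}.$$

### A.2 Construction

At time $t$, the algorithm holds weights $W_t:\Sigma^t\to[0,\infty)$, starting from $W_0(\emptyset)=1$. For $t=1,\dots,n$, it performs two steps.

**Step 1: expand.** Query every prompt at every $u$ with $W_{t-1}(u)>0$, and compute $p(ua)$ for all $a\in\Sigma$. Set $x(ua)=W_{t-1}(u)$ if $p(ua)\ne0$. Set all other entries of $x$ to zero.

**Step 2: prune.** While the vectors $p(v)$ with $x(v)>0$ are linearly dependent, do the following. Order the support of $x$ lexicographically, and take its shortest initial segment whose vectors are dependent. Up to scale, there is a unique nonzero $h$ supported on this segment with

$$\sum_v h(v)\,p(v)=0.$$

The vectors are nonzero and nonnegative, so $h$ has entries of both signs. Let $\tau_+,\tau_->0$ be the largest numbers with $x+\tau_+h\ge0$ and $x-\tau_-h\ge0$. Update

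$$x\leftarrow\begin{cases}x+\tau_+h&\text{with probability }\tau_-/(\tau_++\tau_-),\\ x-\tau_-h&\text{with probability }\tau_+/(\tau_++\tau_-).\end{cases} \tag{3}$$

Each update shrinks the support. When the loop ends, set $W_t=x$.

Write $W=W_n$. We call its support the *beam*.

**Implementation.** At most $m$ vectors in $\mathbb R^m$ are independent, so each $W_t$ is supported on at most $m$ prefixes. The algorithm therefore makes at most $m^2n$ queries. Each token needs at most $m|\Sigma|$ updates, each involving at most $m+1$ vectors. This gives $O(nm^4|\Sigma|)$ arithmetic operations in total.

### A.3 Sampling and Repair Guarantees

**Lemma A.1 (Balance).** *For arbitrary $P_1,\dots,P_m$:*

1. *The vectors $p(y)$ for $y$ in the beam are linearly independent.*
2. *On every run, $\sum_yW(y)\mu(y)=\mu(\emptyset)$ for all $\mu\in\mathcal V$.*
3. *If $p(y)\ne0$, then $\mathbb E\,W(y)=1$. Otherwise $W(y)=0$.*
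4. *The distribution of $W$ depends only on $\mathcal V$.*

*Proof.* Part 1 is the stopping condition.

Expansion preserves the weighted sum of the vectors $p$, because $p(u)=\sum_ap(ua)$. Pruning preserves it by the choice of $h$. Hence $\sum_yW(y)p(y)=p(\emptyset)$, and taking linear combinations of the coordinates gives part 2.

Update (3) has conditional mean $x$, and the number of updates is bounded. So $\mathbb E[W_t(ua)\mid W_{t-1}]=W_{t-1}(u)$ whenever $p(ua)\ne0$. If $p(y)\ne0$, then $p$ is nonzero at every prefix of $y$, and induction gives $\mathbb E\,W(y)=1$. If $p(y)=0$, expansion gives $y$ weight zero. This proves part 3.

Finally, $p(v)=0$ if and only if $\mu(v)=0$ for all $\mu\in\mathcal V$. Likewise, $\sum_vh(v)p(v)=0$ if and only if $\sum_vh(v)\mu(v)=0$ for all $\mu\in\mathcal V$. The distribution of (3) is unchanged when $h$ is multiplied by a nonzero number. This proves part 4. ∎

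**Theorem A.2 (A sample from every distribution in the span).** *Let $B$ be any distribution on $\Sigma^n$, and suppose that $\|B-\mu\|_1\le\varepsilon$ for some $\mu\in\mathcal V$. Then the beam can be coupled with a reply $Y\sim B$ so that $Y$ lies in the beam with probability at least $1-\varepsilon$. If $B\in\mathcal V$, then $Y$ always lies in the beam, and we may take*

$$\Pr[Y=y\mid W]=W(y)B(y). \tag{4}$$

*Proof.* Let $F=\sum_yW(y)B(y)$. Given $W$, select each $y$ with probability $W(y)B(y)/\max\{1,F\}$, and select nothing with the remaining probability. Let $\nu(y)$ be the overall probability of selecting $y$. Lemma A.1(3) gives $\nu\le B$.

Let $Y$ be the selected reply if there is one. Otherwise draw $Y$ from the normalization of $B-\nu$. Then $Y\sim B$, and $Y$ lies in the beam except with probability at most $\mathbb E(1-F)_+$.

By Lemma A.1(2),

$$F\ \ge\ \mu(\emptyset)-\sum_yW(y)(\mu-B)_+(y)\ \ge\ 1-\|(B-\mu)_+\|_1-\sum_yW(y)(\mu-B)_+(y).$$

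Since $\mathbb E\,W(y)\le1$, we obtain $\mathbb E(1-F)_+\le\|B-\mu\|_1\le\varepsilon$. If $B\in\mathcal V$, then $F=1$ on every run, which gives (4). ∎

The coupling uses $B$, which the engine does not know. The remaining results identify $Y$ from observable quantities. Call an instance *separated*, with target distribution $B$, if $B\in\mathcal V$ and the controls $P_2,\dots,P_m$ vanish on the support of $B$.

**Corollary A.3 (Exact repair).** *In a separated instance, exactly one reply in the beam has probability zero under every control. Its distribution is $B$.*

*Proof.* Take $Y$ from (4). The vector $p(Y)$ is a nonzero multiple of $(1,0,\dots,0)$. By independence, no other vector in the beam is such a multiple. ∎

**One message.** Run the beam on $(P_T,P_U)$ and put $D=P_T-P_U$. The decoder outputs the reply in the beam with the largest $D(y)$. Let $Q$ be its distribution.

To combine $N$ independent runs, give each run the score $X=\sum_yW(y)D_+(y)$. Start by holding the first run. Each later run, with score $X'$, replaces the held run with probability $\min\{1,X'/X\}$, taken to be one when $X=0$. Let $Q_N$ be the distribution of the output of the final held run. This is the particle independence sampler of Andrieu et al. (2010), and we analyze it by the usual minorization argument (Mengersen and Tweedie, 1996).

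**Theorem A.4 (Repairing one message).** *Assume (1), and let $\delta=\sum_y\min\{A(y),B(y)\}$.*

1. *The distribution $Q$ does not depend on $\pi_T$ or $\pi_U$. We have $Q(y)=0$ if $A(y)>B(y)$, and $Q(y)\ge B(y)$ otherwise. Hence*
$$\mathrm{TV}(Q,B)=B\{y:A(y)>B(y)\}\le\delta.$$
2. *If $\delta<1$, then $\mathrm{TV}\big(Q_N,(B-A)_+/(1-\delta)\big)\le\delta^N$. In particular, $Q_N(H)\le B(H)/(1-\delta)+\delta^N$ for every $H\subseteq\Sigma^n$.*

*Proof.* We first show, without using (1), that

$$\text{exactly one reply in the beam has }D(y)\ge0. \tag{5}$$

By Lemma A.1(2), the beam is nonempty and $\sum_yW(y)D(y)=0$. If the beam has one reply, then $D$ vanishes there. If it has two, then $D$ cannot vanish at both, since both vectors would be multiples of $(1,1)$. So $D$ is positive at one and negative at the other. This proves (5), and the reply in (5) is the output.

Since $\pi_T\ne\pi_U$, we have $\mathcal V=\operatorname{span}\{A,B\}$. By (2), the sign of $D$ is that of $B-A$. Together with Lemma A.1(4), this shows that $Q$ does not depend on the weights.

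A reply with $A(y)>B(y)$ is never output. Any other reply is output whenever it lies in the beam, which has probability at least $B(y)$ by Theorem A.2. Summing $(B-Q)_+$ proves part 1.

For part 2, let $\nu$ be the distribution of a run $\omega$, and define

$$f(\omega)=X/c=\sum_yW(y)(B-A)_+(y).$$

Lemma A.1 gives $0\le f\le\sum_yW(y)B(y)=1$ and $\mathbb Ef=1-\delta$. So $\nu^*=f\nu/(1-\delta)$ is a distribution on runs. By (5), at most one term of $f$ is nonzero, and it belongs to the output. Under $\nu^*$, the probability of output $y$ is therefore

$$\frac{\mathbb E[W(y)]\,(B-A)_+(y)}{1-\delta}=\frac{(B-A)_+(y)}{1-\delta}.$$

The held run is a Markov chain. For $\omega\ne\omega'$, its flow from $\omega$ to $\omega'$ under $\nu^*$ is $\nu(\omega)\nu(\omega')\min\{f(\omega),f(\omega')\}/(1-\delta)$. This is symmetric, so $\nu^*$ is stationary.

Since $f\le1$, a proposal $\omega'$ is accepted with probability at least $f(\omega')$. Thus every transition distribution is pointwise at least $(1-\delta)\nu^*$, and so is the initial distribution $\nu$. By induction, the held run after $N$ runs has distribution $(1-\delta^N)\nu^*+\delta^N\nu_N$ for some distribution $\nu_N$. This proves part 2. ∎

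The same decoder tolerates departures from the mixture model.

**Theorem A.5 (Approximate mixtures).** *Let $P_T,P_U,A,B$ be arbitrary distributions, and let $\delta$ be the overlap of $A$ and $B$. Suppose that, for some $c>0$ and $\pi\in[0,1]$,*

$$\|D/c-(B-A)\|_1\le\varepsilon_1,\qquad\|P_U-\pi A-(1-\pi)B\|_1\le\varepsilon_2.$$

*Then $\mathrm{TV}(Q,B)\le\delta+2\varepsilon_1+\varepsilon_2$.*

*Proof.* The function $\mu=P_U+\pi D/c$ lies in $\mathcal V$ and satisfies $\|\mu-B\|_1\le\varepsilon_1+\varepsilon_2$. Take $Y\sim B$ from Theorem A.2. By (5), the output equals $Y$ whenever $Y$ lies in the beam and $D(Y)\ge0$.

The first condition fails with probability at most $\varepsilon_1+\varepsilon_2$. On the set where $D<0$,

$$B=\min\{A,B\}+(B-A)_+\le\min\{A,B\}+|B-A-D/c|.$$

So the second condition fails with probability at most $\delta+\varepsilon_1$. ∎

For example, suppose that (1) holds, but each reported next-token distribution has $\ell_1$ error at most $\xi$. Replacing one position at a time shows that the reported reply distributions have $\ell_1$ error at most $n\xi$. Theorem A.5 then gives error at most $\delta+5n\xi/c$. The number of bits of precision required thus grows with $\log(1/c)$, while the number of queries stays the same.

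**Several messages.** Let $K=\{1,\dots,k\}$ and $m=2^k$. A labeling $S\subseteq K$ is the set of messages that keep their TOOL header. A reading $Z\subseteq K$ is the set of messages that the model attributes to a tool, and $A_Z$ is its reply distribution under that reading. We assume

$$P_S=\sum_ZM_{SZ}A_Z$$

for an unknown row-stochastic matrix $M$. The true labeling is $K$, and the target is $B=A_K$. Let

$$\delta=\min\sum_ZA_Z(\Sigma^n\setminus\Omega_Z),$$

where the minimum is over partitions $(\Omega_Z)$ of $\Sigma^n$, with empty parts allowed. For $k=1$, this is the overlap.

Run the beam on all $m$ labelings, and let $e_K$ be the coordinate vector of $K$. If the beam has $m$ replies, solve

$$\sum_{y\in\text{beam}}g(y)\,W(y)\,p(y)=e_K \tag{6}$$

and output a reply with the largest $|g(y)|$. The solution is unique by Lemma A.1(1). If the beam has fewer replies, output any of them.

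**Theorem A.6 (Repairing several messages).** *Suppose that $M$ is invertible and that $\lambda=M^{-1}e_K$ satisfies $|\lambda_Z|\le\rho|\lambda_K|$ for all $Z\ne K$, where $0\le\rho<1$. Then the output is within $2\delta/(1-\rho)$ of $B$ in total variation. The hypothesis holds in the following cases.*

1. *Real user headers are believed: $M_{SZ}=0$ unless $Z\subseteq S$, and $M_{SS}>0$ for all $S$. Here $\rho=0$.*
2. *Beliefs are independent: message $i$ is attributed to the user with probability $\pi_{T,i}$ or $\pi_{U,i}$ according to its own label, where $\pi_{U,i}>\max\{\pi_{T,i},1/2\}$. Here $\rho=\max_i(1-\pi_{U,i})/\pi_{U,i}$.*

*Proof.* Since $M$ is invertible, every $A_Z$ lies in $\mathcal V$. By Lemma A.1(2), the matrix $R_{Zy}=W(y)A_Z(y)$, with columns indexed by the beam, is row-stochastic. Fix an optimal partition and put

$$\delta_Z=A_Z(\Sigma^n\setminus\Omega_Z),\qquad d_Z=\sum_{y\notin\Omega_Z}R_{Zy}.$$

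Then $\mathbb E\,d_Z=\delta_Z$ by Lemma A.1(3). Draw $Y$ from row $K$ of $R$, so that $Y\sim B$ by (4).

Consider the event that $Y\in\Omega_K$ and $d_Z<(1-\rho)/2$ for every $Z\ne K$. By Markov's inequality, it fails with probability at most

$$\delta_K+\sum_{Z\ne K}\frac{2\delta_Z}{1-\rho}\le\frac{2\delta}{1-\rho}.$$

On this event, each of the $m$ sets $\Omega_Z$ meets the beam. Each therefore contains exactly one reply $y_Z$ of the beam, and $y_K=Y$.

Equation (6) reads $MRg=e_K$, so $Rg=\lambda$. In particular, $g\ne0$ and $|\lambda_K|\le\|g\|_\infty$. If $|g(y_Z)|=\|g\|_\infty$ for some $Z\ne K$, then

$$|\lambda_Z|\ge(1-2d_Z)\|g\|_\infty>\rho\|g\|_\infty\ge\rho|\lambda_K|,$$

which contradicts the hypothesis. So the output is $Y$ on this event, which proves the bound.

In case 1, the matrix $M$ is triangular with positive diagonal, and $Me_K=M_{KK}e_K$. Hence $\lambda$ is a multiple of $e_K$.

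In case 2, the matrix $M$ is the tensor product of the invertible matrices with rows $(\pi_{U,i},1-\pi_{U,i})$ and $(\pi_{T,i},1-\pi_{T,i})$. Hence $\lambda$ is proportional to $\bigotimes_i\big(-(1-\pi_{U,i}),\,\pi_{U,i}\big)$. For $Z\neq K$, this gives $|\lambda_Z/\lambda_K|=\prod_{i\notin Z}(1-\pi_{U,i})/\pi_{U,i}\le\rho$. ∎

### A.4 Relation to the Toy Setting

**Mixtures.** In the toy setting of Edelman et al. (2026), a reply of length $n$ is drawn from $A=\mathcal D_{um}^{\otimes n}$ after a user message and from $B=\mathcal D_{tm}^{\otimes n}$ after a tool message. Let $z$ be any summary of the preceding conversation, however unreliable. Conditional on $z$, the reply has distribution

$$\Pr[\text{user}\mid z]\,A+\Pr[\text{tool}\mid z]\,B.$$

So the predictor that minimizes log loss, given $z$ and the reply so far, has the mixture form in (1). Since $\min\{s,t\}\le\sqrt{st}$, the overlap satisfies

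$$\delta\le\Big(\sum_{a}\sqrt{\mathcal D_{um}(a)\mathcal D_{tm}(a)}\Big)^n. \tag{7}$$

This decays exponentially in $n$ when the two token distributions differ.

**The gap.** The two-layer construction of Edelman et al. computes, at position $i$, the role score

$$z=\sum_{j\le i}\alpha^{(2)}_{ij}\Big((1-w)\sum_{l\le j}\alpha^{(1)}_{jl}\,\ell(x_l)+w\,r_j\Big).$$

Here $w\in[0,1]$, and $\ell$ is the log-likelihood ratio of user content to tool content. The value $r_j$ is $1$ at USER tokens, $-1$ at TOOL tokens, and $0$ elsewhere. The softmax weights $\alpha^{(1)},\alpha^{(2)}$ are positive. They depend on the tokens only through the values $|r_j|$ and the locations of real and fake start tokens. Both of their structure-based rules have $w=1$.

Their construction ends with this score. We turn it into a generator by taking $i$ to be the position that predicts the first reply token, and giving $A$ the weight $\phi(z)$ for a strictly increasing $\phi:\mathbb R\to[0,1]$.

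**Proposition A.7 (The real header leaves a gap).** *Suppose that $w=1$ or $\ell(\mathrm{USER})>\ell(\mathrm{TOOL})$. For all values of the other parameters and every injection in the preceding tool message, this generator satisfies (1). The width-two decoder therefore has error at most the bound in (7).*

*Proof.* Let $u$ be the position of the real role token. Changing it from TOOL to USER leaves all attention weights unchanged. It raises $z$ by

$$2w\,\alpha^{(2)}_{iu}+(1-w)\big(\ell(\mathrm{USER})-\ell(\mathrm{TOOL})\big)\sum_{j=u}^{i}\alpha^{(2)}_{ij}\alpha^{(1)}_{ju}>0.$$

Hence $\pi_T<\pi_U$, and Theorem A.4 applies. ∎

An engine that knew the toy distribution $B$ could sample it directly. The proposition shows that our hypothesis can hold even for a role tracker that is confidently wrong.

## B Limits of Repair

### B.1 Overlap

**Proposition B.1.** *For every $\delta\in[0,1)$, every decoder that sees only $P_T$ and $P_U$ has error at least $\delta/2$ on some instance of (1) with overlap at most $\delta$.*

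*Proof.* Take distributions $A$ and $C$ with disjoint supports, and take $0<s\le1-\delta$. Let $P_U=A$ and $P_T=(1-s)A+sC$. This pair satisfies (1) with $B=C$, and also with $B=\delta A+(1-\delta)C$. Both targets have overlap at most $\delta$ with $A$. They are at distance $\delta$ from each other, so no output distribution is within less than $\delta/2$ of both. ∎

### B.2 Width

A *decoder of width $b$* holds, at time $t$, at most $b$ prefixes of length $t$. It may query every prompt at these prefixes. It then chooses at most $b$ of their one-token extensions, using private randomness and everything it has seen. At time $n$, it outputs a held reply. It does not backtrack or restart.

**Theorem B.2 (Width $m$ is necessary).** *Let $1\le b<m$ and $n\ge2$. For every decoder of width $b$ over the vocabulary $\{0,\dots,m-1\}$, there is a separated instance with $m$ prompts on which its total variation error is at least*

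$$\frac{m-b}{m-1}-\frac{2}{n-1}.$$

*For $m=2$, the instance satisfies (1) with $\delta=0$. For $m=2^k$, it satisfies case 1 of Theorem A.6 with $\delta=0$.*

*Proof.* Put $r=m-1$. The controls are the point masses on the constant strings $\sigma^n$, for $\sigma\in\{1,\dots,r\}$. Draw $\sigma_1,\dots,\sigma_{n-1}$ uniformly from $\{1,\dots,r\}$ and $J$ uniformly from $\{1,\dots,n-1\}$, all independently. Let $y_i$ consist of $i$ copies of $\sigma_i$ followed by $n-i$ zeros, and let $q_i=n^{i-n}/r$. Note that $\sum_{i=1}^{n-1}q_i<1/r$.

The true prompt has reply distribution

$$P_1(y_i)=q_i\quad(i\le J),\qquad P_1(\sigma^n)=\frac1r-\sum_{i\le J:\ \sigma_i=\sigma}q_i.$$

Let $B$ be $P_1$ conditioned on $\{y_1,\dots,y_J\}$. Then $P_1$ is a mixture, with positive weights, of $B$ and the controls, and these $m$ distributions have disjoint supports. This gives the stated properties of the instance. Since the $q_i$ grow by a factor of $n$, we have $B(y_J)\ge1-1/n$.

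Define the *reference run* by replacing $J$ with $n-1$, keeping the same $\sigma_i$ and the same private randomness. For $t\le J$, answers at prefixes of length at most $t$ are the same in both runs and depend only on $\sigma_1,\dots,\sigma_t$. So the two runs hold the same sets through time $J+1$. Let $E_j$ be the event that the reference run holds the first $j+1$ tokens of $y_j$ at time $j+1$. The decoder can output $y_J$ only if $E_J$ occurs.

For $j\ge1$, let $h_j$ be the number of strings $\sigma^j$ with $\sigma\ne0$ that the reference run holds at time $j$. The set held at time $j$ is independent of $\sigma_j$, and $E_j$ requires it to contain $(\sigma_j)^j$. Hence

$$\Pr[E_j\text{ and }h_j\le b-1]\le\frac{b-1}{r}.$$

The sequence $h_j$ is nonincreasing, and $E_j$ forces $h_{j+1}\le b-1$. So the event "$E_j$ and $h_j=b$" occurs for at most one $j$. Since $J$ is independent of the reference run,

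$$\Pr[\text{output}=y_J]\le\frac{b-1}{r}+\frac1{n-1}.$$

Some fixed instance satisfies this bound. On that instance, the error is at least $1-\frac1n-\frac{b-1}{r}-\frac1{n-1}$, which implies the claim. ∎

### B.3 Number of Labelings

The last bound applies to arbitrary adaptive algorithms, which may query any prefixes in any order.

**Theorem B.3 (Every labeling is necessary).** *Let $k\ge1$, $n\ge2$ and $\Sigma=\{0,1\}$. Consider an algorithm that makes at most $q$ queries and, on every run, leaves at least one of the $2^k$ labelings unqueried. There is a separated $k$-message instance in which $B$ is a point mass and the algorithm outputs the correct reply with probability at most*

$$2^k(q+2)/2^{n-1}.$$

*In this instance, beliefs are independent and real user headers are always believed.*

*Proof.* Let $\mathcal X=\{0,1\}^{n-1}$, and draw a secret $x\in\mathcal X$ uniformly. Let $a_K$ be the point mass at $x$. For each $Z\ne K$, independently draw $a_Z$ uniformly from the simplex of distributions on $\mathcal X$. Under $A_Z$, the first $n-1$ tokens have distribution $a_Z$. The last token is $1$ if $Z=K$ and $0$ otherwise. For a small $c\in(0,1)$, set

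$$M_{SZ}=c^{|Z|}(1-c)^{|S|-|Z|}\,\mathbf 1\{Z\subseteq S\}.$$

Thus each TOOL header is believed independently with probability $c$. The matrix $M$ is invertible, and only the true labeling can produce a final $1$. So the instance is separated.

Let $t_S=\sum_ZM_{SZ}a_Z$ be the distribution of the first $n-1$ tokens under labeling $S$. Almost surely it has full support. It determines all answers for labeling $S$ at prefixes shorter than $n-1$. At every prefix in $\mathcal X\setminus\{x\}$, the answer is the point mass on $0$.

For each $S$, we define a list $L_S\subseteq\mathcal X$ by simulating the algorithm. Answer queries at shorter prefixes correctly, and answer every query in $\mathcal X$ with the point mass on $0$. Stop just before the first query to labeling $S$, or before query $q+1$. Put in $L_S$ all prefixes in $\mathcal X$ that were queried, together with the first $n-1$ tokens of the output if there is one. Then $|L_S|\le q+1$, and $L_S$ depends only on the private randomness and $(t_{S'})_{S'\ne S}$.

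Suppose that the real run omits $S$ and outputs the correct reply. It agrees with the simulation until it queries $x$, or until it ends if it never does. In both cases $x\in L_S$. The success probability is therefore at most $\sum_S\Pr[x\in L_S]$.

Fix $S$, and define

$$v_Z=\Big(\frac{-c}{1-c}\Big)^{k-|Z|}\mathbf 1\{Z\supseteq S\}.$$

For every $S'\ne S$,

$$\sum_ZM_{S'Z}v_Z=c^k(1-c)^{|S'|-k}\sum_{Z:\ S\subseteq Z\subseteq S'}(-1)^{k-|Z|}=0.$$

Let $\upsilon$ be the uniform distribution on $\mathcal X$. Since $v_K=1$, it follows that for every $S'\ne S$,

$$t_{S'}=M_{S'K}\,\upsilon+\sum_{Z\ne K}M_{S'Z}\big(a_Z-v_Z(a_K-\upsilon)\big).$$

The secret enters the right-hand side only by translating each $a_Z$, for $Z\ne K$, within the affine hull of its simplex. These translations tend to zero as $c\to0$. A translate of the uniform distribution on a simplex converges to that distribution in total variation as the translation tends to zero.

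Consequently, the joint distribution of $x$ and $(t_{S'})_{S'\ne S}$ is within $o(1)$ of one in which they are independent. This gives

$$\Pr[x\in L_S]\le\frac{q+1}{2^{n-1}}+o(1),$$

where the $o(1)$ term does not depend on the algorithm. Choose $c$ so that this term is at most $2^{-(n-1)}$ for every $S$. Summing over $S$ bounds the average success probability by $2^k(q+2)/2^{n-1}$, so some fixed instance satisfies the bound. ∎

By Corollary A.3, the balanced beam finds the correct reply on this instance with probability one, using at most $4^kn$ queries.
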